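# Shuffling the Exam: Optimal Harness Certification Beyond Composition Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The gain of an optimized agent harness may vanish once benchmark-wide shortcuts are removed. Zhu et al. (2026) bound this loss using a finite archive of protocol transformations. Every term of their bound grows linearly in the number $K$ of archived transformations that must be composed to remove the shortcuts. Under the same assumptions, we show that scoring sufficiently long random compositions replaces $K$ by $2J+3$, where $J$ counts only the irreversible steps. The factor drops to $J+2$ if the reversible transformations generate an amenable group, such as a finite or commutative one. A fully reversible archive thus has factor $3$ or $2$, however large $K$ is. Both $2J+3$ and $J+2$ are exactly optimal, even for adaptive procedures. More generally, we characterize the optimal factor for every archive, up to a logarithmic change in the evaluation budget.

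## 1 Introduction

An agent is a foundation model together with a harness, the code and prompts that control its retrieval, memory, and tools. A harness tuned on a benchmark can learn to exploit the way that benchmark presents its tasks. Held-out tasks share the presentation and so cannot reveal this. The quantity of interest is therefore the gain $\Delta_{\rm BS}$ that would be lost on an ideal benchmark $B_0$ with such shortcuts neutralized. Since $B_0$ is unknown, this loss has to be bounded indirectly.

The CHASE framework of Zhu et al. (2026) does so with an archive $\mathcal A$ of task-preserving protocol transformations. Suppose that some composition of $K$ archived transformations produces $B_0$, and that gain loss is subadditive under composition up to an error $\rho$. Their Theorem 1 states that, with $n$ sealed tasks and probability at least $1-\alpha/2$,
$$
\Delta_{\rm BS}\le K\Big\{\widehat\Gamma_{\mathcal A}+\sqrt{8\log(4|\mathcal A|/\alpha)/n}\Big\}+(K-1)\rho ,
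$$
where $\widehat\Gamma_{\mathcal A}$ is the largest loss observed on the archive. To our knowledge this is the best available certificate. But $K$ is unobserved and can be large. If the archive holds the adjacent swaps of twelve search results and $B_0$ reverses their order, then $K=66$, and an error $\rho$ of one percentage point costs 65 points. *Must a certificate pay for every step on the way to $B_0$?*

We show that it need only pay for the irreversible steps. A long random word in the reversible transformations contains any given short word $g$ many times. Hence $g$ is the product of an inverted prefix, the whole word, and an inverted suffix. The law of each of these three factors barely depends on $g$, so their average losses can be measured without knowing $g$.

This paper makes three contributions. First, we prove a certificate with factor $2J+3$, or $J+2$ in the amenable case, which holds jointly with a version of the earlier certificate free of $\log|\mathcal A|$. Second, we define a combinatorial width and prove that it is the optimal factor for an arbitrary archive. Third, we compute this width and show that our factors cannot be lowered. For reversible archives the limiting optimal factor is $1$, $2$, or $3$, according to whether the generated group is finite, infinite amenable, or nonamenable.

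## 2 Related Work

**Theory of harness evolution.** The setting, the estimand, and the composition assumption are due to Zhu et al. (2026). Cai et al. (2026) give validation rules for harness updates and lower bounds on their cost. Gan et al. (2026) study approximation, generalization, and optimization limits of harness evolution. Our question is the one in Theorem 1 of Zhu et al.: what can be certified about a protocol that is never evaluated?

**Certification by randomization.** Randomized smoothing certifies robustness to composable input transformations by replacing a classifier with a smoothed one (Fischer et al., 2020; Li et al., 2021). We randomize only the evaluation, and the certified harness is unchanged.

**Self-correction and groups.** Writing $g=(gx)x^{-1}$ with $x$ uniform in a finite group is the self-correction step of Blum et al. (1993); see Ben-Or et al. (2008) for nonabelian groups. Our factor $2$ is this idea combined with Følner sets. Random-walk averages are an established substitute for Følner sets in product-set problems (Björklund, 2016). We have not seen elsewhere the three-factor decomposition for arbitrary groups, its extension across irreversible steps, or the matching lower bounds.

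**Statistical tools.** We avoid a union bound over the archive by the intersection–union principle (Berger, 1982). The lower bounds combine hidden-set arguments for value queries, as in Svitkina and Fleischer (2011), with the two-point method (Tsybakov, 2009) and the amenability criterion of Kesten (1959a). The second-moment bound for a planted signal in Lemma 2 is also a standard device.

## 3 Randomized Counterfactual Certification

### 3.1 Problem Setup

Fix a foundation model, a task distribution, an initial harness $H_0$, and a frozen evolved harness $H^\star$. Scores lie in $[0,1]$. Valid protocol transformations are executable programs and are closed under composition, so they form a countable monoid $\mathcal M$ with identity $e$. The product $b'b$ applies $b$ first. For subsets of $\mathcal M$, the notation $VV'$ and $V^k$ denotes product sets.

Let $B_b$ be the result of applying $b$ to the released benchmark $B_e$. Let $G_b\in[-1,1]$ be the expected score of $H^\star$ minus that of $H_0$ on $B_b$. The *gain destruction* is $\Delta_b=G_e-G_b$. On the neutralized benchmark $B_0$, these two quantities are written $G_0$ and $\Delta_{\rm BS}$. As in Zhu et al., $\rho\ge0$ satisfies
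$$
\Delta_{b'b}\le\Delta_b+\Delta_{b'}+\rho\qquad\text{for all }b,b'\in\mathcal M. \tag{1}
$$
They take $\rho$ uniform over harnesses, and we need it only for $H^\star$. The archive is a finite set $\mathcal A\subset\mathcal M$ that contains $e$, as every CHASE archive does. Let $K(\mathcal A)$ be the least $K\ge1$ such that $B_0=B_b$ for some $b\in\mathcal A^K$.

A *column* is a probability distribution $\mu$ on $\mathcal M$. Put $G_\mu=\mathbb E_{b\sim\mu}G_b$ and $\Delta_\mu=G_e-G_\mu$. To evaluate a column on the $n$ sealed tasks $D_{\rm cert}$, draw one independent $b\sim\mu$ per task and run both harnesses on that task under $B_b$. Let $\widehat G_\mu$ be the mean score difference, and let $\widehat\Delta_\mu=\widehat G_e-\widehat G_\mu$. An archived transformation is a column with a single atom, and every column costs the same $2n$ rollouts. For a finite family $\mathcal D$ of columns, define
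$$
\Gamma_{\mathcal D}=\max_{\mu\in\mathcal D}\Delta_\mu,\qquad
\widehat\Gamma_{\mathcal D}=\max_{\mu\in\mathcal D}\widehat\Delta_\mu,\qquad
\widehat G_{\min,\mathcal D}=\min_{\mu\in\mathcal D}\widehat G_\mu .
$$

### 3.2 From Archived Transformations to Random Columns

Call a transformation *reversible* if it has a two-sided inverse in $\mathcal M$. Let $\Sigma\ni e$ consist of the reversible members of $\mathcal A$ and their inverses, and let $\mathbb G$ be the group they generate. Let $\mathcal C$ consist of $e$ and the irreversible members of $\mathcal A$. For $k\ge1$ and $J\ge0$, set
$$
\mathcal T_{J,k}=\{g_0c_1g_1\cdots c_Jg_J:\ g_i\in\Sigma^k,\ c_i\in\mathcal C\}.
$$
These sets increase with $J$. Let $J_k(\mathcal A)$ be the least $J$ such that $B_0=B_b$ for some $b\in\mathcal T_{J,k}$.

Suppose a word of length $K$ producing $B_0$ has $J_{\rm irr}$ irreversible letters. Cutting its reversible runs into pieces of length at most $k$, separated by $e$, gives
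$$
J_k(\mathcal A)\le J_{\rm irr}+\lfloor (K-J_{\rm irr})/k\rfloor,
\qquad\text{and}\qquad
J_k(\mathcal A)\le J_{\rm irr}\ \text{ if }k\ge K\text{ or }\Sigma^k=\mathbb G. \tag{2}
$$

We use two families of columns. They depend on $k$ and a tolerance $\eta$, but not on $B_0$ or $J$. For a distribution $\nu$ on $\mathbb G$ and $c\in\mathcal C$, let $\nu_c$ be the law of $XcX'$ with $X,X'$ drawn independently from $\nu$.

**Walk design.** Fix $\eta>0$ and put $L=\lceil|\Sigma|^k/(4\eta^2)\rceil$. Let $\pi$ be the law of a product of $kL$ independent uniform letters of $\Sigma$. Let $\nu$ be the law of a product of $kj$ such letters, with $j$ uniform on $\{0,\dots,L-1\}$. The design is
$$\mathcal S=\{\pi,\nu\}\cup\{\nu_c:c\in\mathcal C\}.$$
It exists for every archive.

**Invariant design.** Let $\nu$ be a distribution on $\mathbb G$ such that
$$
\nu(x)=\nu(x^{-1})\ \text{ for all }x,\qquad \sum_x|\nu(g^{-1}x)-\nu(x)|\le\eta\ \text{ for all }g\in\Sigma^k. \tag{3}
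$$
The design is $\mathcal S=\{\nu\}\cup\{\nu_c:c\in\mathcal C\}$. If $\mathbb G$ is finite, the uniform distribution satisfies (3) with $\eta=0$ for all $k$.

More generally, $\mathbb G$ is *amenable* if and only if, for every $k$ and $\eta>0$, some finite nonempty $F\subset\mathbb G$ has $|gF\,\triangle\,F|\le\eta|F|$ for all $g\in\Sigma^k$ (Følner, 1955). The law of $X(X')^{-1}$, with $X,X'$ independent and uniform on $F$, then satisfies (3). Commutative groups are amenable, and free groups of rank at least two are not.

### 3.3 Certifiers and Width

To state optimality, fix $\mathcal M$, $\rho$, $n$, $\alpha$, and a finite set $\mathcal T\subset\mathcal M$ of possible targets with $\mathcal T\not\subset\{e\}$. An *instance* consists of a task distribution, scores for the two harnesses on every $B_b$ that satisfy (1), and an element $b_0\in\mathcal T$ with $B_0=B_{b_0}$.

A *certifier* receives $n$ independent tasks and their released scores. It then evaluates transformations of its choice, adaptively and possibly at random. Evaluating $b$ reveals both harnesses' scores on all $n$ tasks under $B_b$. Finally it outputs a number $\widehat u$. It is *sound* if $\Pr(\Delta_{\rm BS}\le\widehat u)\ge1-\alpha/2$ on every instance.

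All our lower bounds concern the *flat instance at level* $\gamma\in[0,1]$. Its task is a sign $Z\in\{-1,1\}$ with mean $\gamma/2$. On $B_e$, the harness $H^\star$ scores $(1+Z)/2$ and $H_0$ scores $(1-Z)/2$. For every $b\ne e$ the two scores are exchanged, so $\Delta_b=\gamma$.

For $V\subset\mathcal M$, let $|b|_V$ be the least number of factors from $V$ whose product is $b$, with $|e|_V=0$ and $|b|_V=\infty$ if there is no such product. For $0<\delta<1$, define the *width*
$$
W(\mathcal T,\delta)=\min_\mu\ \sup_{V:\ \mu(\mathcal M\setminus V)\le\delta}\ \max_{b\in\mathcal T}|b|_V ,
$$
where $\mu$ ranges over distributions on $\mathcal M$. The minimum is attained because the values are positive integers or $\infty$. The width is the number of factors needed to reach every target after an adversary deletes mass $\delta$.

## 4 Theoretical Guarantees

Fix $\alpha\in(0,1)$ and put $s=\sqrt{2\log(8/\alpha)/n}$. Write $\mathsf{Cert}(\mathcal D,w,\eta)$ for the pair of inequalities
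$$
\begin{aligned}
\Delta_{\rm BS}&\le w\big\{\widehat\Gamma_{\mathcal D}+2s+\eta\big\}+(w-1)\rho,\\
G_0&\ge\widehat G_{\min,\mathcal D}-s-\eta-(w-1)\big\{\widehat\Gamma_{\mathcal D}+2s+\eta+\rho\big\}.
\end{aligned}
$$
Theorem 1 of Zhu et al. is $\mathsf{Cert}(\mathcal A,K(\mathcal A),0)$ with $\log(4|\mathcal A|/\alpha)$ in place of $\log(8/\alpha)$. Our upper bounds assume (1) and their sampling condition, recalled as Condition S1 in Appendix A.

**Theorem 1.** *Let $K=K(\mathcal A)<\infty$, $k\ge1$, and $J\ge J_k(\mathcal A)$. Let $\mathcal S$ be the walk design with $\kappa=2J+3$, or an invariant design with $\kappa=J+2$. With probability at least $1-\alpha/2$, both $\mathsf{Cert}(\mathcal S,\kappa,\eta)$ and $\mathsf{Cert}(\mathcal A,K,0)$ hold. In particular,*
$$
\Delta_{\rm BS}\le\min\Big\{\kappa\big(\widehat\Gamma_{\mathcal S}+2s+\eta+\rho\big),\ K\big(\widehat\Gamma_{\mathcal A}+2s+\rho\big)\Big\}-\rho .
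$$

Theorem 1 implies the earlier theorem whenever $|\mathcal A|\ge2$. By (2), for $k\ge K$ the factor $\kappa$ depends only on the number of irreversible steps. If the whole archive is reversible and $k\ge K$, three random columns give
$$
\Delta_{\rm BS}\le3\Big\{\widehat\Gamma_{\mathcal S}+\sqrt{8\log(8/\alpha)/n}+\eta\Big\}+2\rho .
$$
The parameters $k$ and $\eta$ affect the length of the random words but not the number of rollouts. In the reversible case, the rollouts needed for sampling error $\epsilon$ fall from order $|\mathcal A|K^2\log(|\mathcal A|/\alpha)/\epsilon^2$ to order $\log(1/\alpha)/\epsilon^2$.

We next determine the best factor for an arbitrary archive. For $\alpha\le1/8$, put $t=\sqrt{3\log(1/(8\alpha))/n}$. Say that a certifier *pays factor* $w$ if, for every $\gamma\ge0$ with $w(\gamma+t+\rho)\le1$, its output on the flat instance at level $\gamma$ satisfies
$$
\Pr\big\{\widehat u\ge w(\gamma+t)+(w-1)\rho\big\}\ge\tfrac12 .
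$$
Some restriction on $w(\gamma+t+\rho)$ is necessary because scores are bounded.

**Theorem 2.** *Let $\mathcal M$ and $\mathcal T$ be arbitrary, and let $W=W(\mathcal T,\delta)$.*

*(a) Suppose $W<\infty$ and $B_0=B_{b_0}$ with $b_0\in\mathcal T$. Let $\mathcal R$ consist of $e$ and $\lceil\log(4/\alpha)/\delta\rceil$ independent draws from a distribution attaining $W$. Then $\mathsf{Cert}(\mathcal R,W,0)$ holds with probability at least $1-\alpha/2$.*

*(b) If $\alpha\le1/8$, every sound certifier that evaluates at most $1/(4\delta)$ transformations pays factor $w$ for every positive integer $w\le W$.*

*(c) If $\alpha\le1/8$ and some $b\in\mathcal T$ has $|b|_{\mathcal A}=K$ with $1\le K<\infty$, every sound certifier that evaluates only members of $\mathcal A$ pays factor $K$.*

On the flat instance, $\widehat\Gamma_{\mathcal R}\le\gamma+O_{\Pr}(n^{-1/2})$. Parts (a) and (b) thus agree exactly in the coefficients of $\gamma$ and $\rho$. For $\alpha\le1/16$, their sampling terms agree up to an absolute constant, and their budgets differ by a factor $O(\log(1/\alpha))$. Part (c) shows that evaluating new transformations is the only way to lower the factor $K$.

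Some reduction is possible without any reversibility. The uniform distribution on $\mathcal A^j$ gives $W(\mathcal A^K,\delta)\le\lceil K/j\rceil$ whenever $\delta<|\mathcal A|^{-j}$.

Our last result shows that the factors in Theorem 1 are exact. Let $\mathbb G$ be any nontrivial group with a finite symmetric generating set $\Sigma\ni e$. Let $\lambda$ be the norm on $\ell^2(\mathbb G)$ of the operator
$$(\Pi\phi)(x)=|\Sigma|^{-1}\sum_{a\in\Sigma}\phi(ax).$$
By Kesten (1959a), $\lambda<1$ if and only if $\mathbb G$ is nonamenable. Form $\mathcal M$ by adjoining to $\mathbb G$ one irreversible transformation $c$ subject to no relations, and take $\mathcal A=\Sigma\cup\{c\}$. When $J=0$, one may also take $\mathcal M=\mathbb G$ and $\mathcal A=\Sigma$.

**Theorem 3.** *In this setting, let $0<\delta<1/(8J+12)$.*

*(a) $W(\mathcal T_{J,k},\delta)\le2J+3$, with equality if $\lambda^k\le\delta/(2J+3)$.*

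*(b) If $\mathbb G$ is amenable, then $W(\mathcal T_{J,k},\delta)\le J+2$, with equality if $|\Sigma^k|\ge1+(J+1)/\delta$.*

*(c) Let $\mathcal M=\mathbb G$ be free of rank $m\ge2$, let $\Sigma$ consist of $e$, the free generators, and their inverses, and let $\mathcal T=\Sigma^K$. Suppose $\alpha\le1/8$ and $\Lambda\ge1$. Every sound certifier whose evaluated words have total reduced length at most $\Lambda$ pays factor $\lceil K/\ell\rceil$, where $\ell=\lceil\log_{2m-1}(4K\Lambda)\rceil$.*

For any fixed budget and all large $k$, the optimal factor is therefore $J+2$ for every infinite amenable group and $2J+3$ for every nonamenable group. In the nonamenable case, beating $2J+3$ takes a number of evaluations exponential in $k$. A finite group can be covered by its uniform distribution once $\delta<1/|\mathbb G|$, so
$$
\lim_{\delta\to0}\ \lim_{k\to\infty}W(\Sigma^k,\delta)=
\begin{cases}1,&\mathbb G\text{ finite},\\2,&\mathbb G\text{ infinite and amenable},\\3,&\mathbb G\text{ nonamenable}.\end{cases}
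$$

Part (c) shows that the long words of the walk design are needed in general. On a free group, the design with $\eta=n^{-1/2}$ uses total length at most $2n^2k|\Sigma|^k$ and has factor $2\lceil K/k\rceil+1$. For $k\ge\log(nK)$ this length gives $\ell=O(k)$, so the trade-off between factor and length is optimal up to a constant.

## 5 Worked Examples

**Reordering search results.** Let $\mathcal A$ consist of $e$ and the eleven adjacent swaps of twelve results, and let $B_0$ reverse the order. The invariant design is a single column, which shuffles the results uniformly for each task. At $\alpha=0.1$, the bounds are as follows.

| Certificate | Upper bound on $\Delta_{\rm BS}$ | Rollouts per task |
|---|---|---|
| Zhu et al. (2026) | $66\,\widehat\Gamma_{\mathcal A}+65\rho+464/\sqrt n$ | 24 |
| $\mathsf{Cert}(\mathcal S,2,0)$ | $2\,\widehat\Gamma_{\mathcal S}+\rho+11.9/\sqrt n$ | 4 |

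The second bound reaches a given sampling error with about 1,500 times fewer tasks, and it is valid whichever permutation produces $B_0$. By Theorems 2(b) and 3(b), a certifier that is sound for all permutations still pays factor $2$ with a budget of $10^8$ transformations.

**Adding irreversible steps.** Suppose the reorderings are interleaved with two irreversible changes, such as overwriting metadata. The composition may have $3\cdot66+2=200$ steps, while the invariant design has factor $4$.

**Unrelated re-encodings.** Two reversible re-encodings with no relations generate a free group, for which $\lambda=(1+2\sqrt3)/5<0.9$ (Kesten, 1959b). The walk design certifies any target in $\Sigma^k$ with factor $3$. For large $k$, every sound certifier that evaluates at most $\lambda^{-k}/12$ transformations pays this factor.

## 6 Discussion

The factor $K$ is the price of evaluating archived transformations one at a time. With random compositions, an entire reversible stretch costs only one or two factors.

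Several limits remain. As in the earlier theorem, $B_0$ must be reachable from the archive and $\rho$ must be supplied. The flat instance satisfies (1) with error zero and still forces the term $(w-1)\rho$, so the data cannot replace this assumption at the budgets considered. If losses really accumulate along long words, $\widehat\Gamma_{\mathcal S}$ can be much larger than $\widehat\Gamma_{\mathcal A}$, which is why Theorem 1 retains both certificates. Finally, the lower bounds concern $\Delta_{\rm BS}$ and allow distinct transformations to have distinct scores. Further knowledge about a particular benchmark may permit a smaller factor.

## Reproducibility Statement

All results are theoretical and are proved in Appendix A. The numbers in Section 5 are evaluations of the stated formulas. No agent experiments were run.

## Supplementary Material

## A Theory and Proofs

Section A.1 proves three lemmas, on estimation, random factorization, and indistinguishability. Sections A.2–A.4 deduce Theorems 1–3. The upper bounds use the part of Condition S1 of Zhu et al. that concerns $D_{\rm cert}$.

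**Condition S1.** The harness $H^\star$, the archive, and the columns are fixed, and the transformations to be run are then drawn, before $D_{\rm cert}$ is opened. Given these choices, the score vectors of the $n$ tasks are independent, and each score of a harness under $B_b$ has its population mean. Scores on the same task may be dependent.

By induction, (1) gives
$$
\Delta_{x_1\cdots x_w}\le\sum_{j=1}^w\Delta_{x_j}+(w-1)\rho\qquad(w\ge1). \tag{A.1}
$$

### A.1 Auxiliary Lemmas and their Proofs

**Lemma 1.** *Let $\mathcal D$ be a fixed finite family of columns and let $w\ge1$. If $\Delta_{\rm BS}\le w(\Gamma_{\mathcal D}+\eta)+(w-1)\rho$, then $\mathsf{Cert}(\mathcal D,w,\eta)$ holds with probability at least $1-\alpha/4$.*

**Proof.** Fix $\mu\in\mathcal D$ with $\Delta_\mu=\Gamma_{\mathcal D}$. This choice does not depend on the data. Let $b_1,\dots,b_n$ be its draws.

Each of $\widehat G_\mu$ and $\widehat\Delta_\mu$ is an average of variables $\xi_i\in[-a,a]$, with $a=1$ and $a=2$ respectively. Given the draws, the $\xi_i$ are independent with means $m(b_i)$, where $m(b)$ is $G_b$ or $\Delta_b$. For real $z$, convexity gives
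$$
\mathbb E[e^{z\xi_i}\mid b_1,\dots,b_n]\le\cosh(za)+m(b_i)\sinh(za)/a .
$$
Put $\bar m=\mathbb E_\mu m$. Multiplying over $i$ and averaging over the independent draws yields
$$
\mathbb E e^{z\sum_i\xi_i}\le\big\{\cosh(za)+\bar m\sinh(za)/a\big\}^n\le e^{nz\bar m+nz^2a^2/2}.
$$
The last step is Hoeffding's lemma (Hoeffding, 1963) for a $\{-a,a\}$-valued variable with mean $\bar m$. By Chernoff's bound, a one-sided deviation of the average by more than $as$ has probability at most $e^{-ns^2/2}=\alpha/8$.

With probability at least $1-\alpha/4$, we therefore have
$$
\Delta_\mu\le\widehat\Delta_\mu+2s\le\widehat\Gamma_{\mathcal D}+2s,\qquad
G_\mu\ge\widehat G_\mu-s\ge\widehat G_{\min,\mathcal D}-s .
$$
The first inequality of $\mathsf{Cert}$ follows at once. The second follows from
$$
G_0=G_\mu+\Delta_\mu-\Delta_{\rm BS}\ge G_\mu-\eta-(w-1)(\Delta_\mu+\eta+\rho).\qquad\blacksquare
$$

**Lemma 2.** *Let $\mathcal S$ be the walk design with $\kappa=2J+3$, or an invariant design with $\kappa=J+2$. Every $b\in\mathcal T_{J,k}$ has a random factorization $b=x_1\cdots x_\kappa$ in $\mathcal M$ such that, for every $\varphi:\mathcal M\to\mathbb R$ with values in an interval of length $2$,*
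$$
\sum_{j=1}^\kappa\mathbb E\varphi(x_j)\le\kappa\Big(\max_{\mu\in\mathcal S}\mathbb E_\mu\varphi+\eta\Big).
$$

**Proof.** Adding a constant to $\varphi$ shifts both sides equally, so assume $|\varphi|\le1$. Write $b=g_0c_1g_1\cdots c_Jg_J$.

*Walk design.* We first factor a single $g\in\Sigma^k$. Call a string of $k$ letters of $\Sigma$ a block. There are $Q=|\Sigma|^k$ blocks. Fix a block $\beta$ whose product is $g$. Draw $L$ independent uniform blocks and an independent uniform index $I\in\{1,\dots,L\}$, and overwrite block $I$ with $\beta$.

Let $Y$ be the product of the resulting string. Let $X$ be the inverse of the product of the blocks before $I$, and let $X'$ be the inverse of the product of the blocks after $I$. Then
$$
g=XYX'.
$$
Each of $I-1$ and $L-I$ is uniform on $\{0,\dots,L-1\}$. Since $\Sigma=\Sigma^{-1}$, inversion preserves the law of a product of independent uniform letters. Hence $X$ and $X'$ each have law $\nu$.

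Relative to the uniform law on strings of $L$ blocks, the overwritten string has density $QN_\beta/L$, where $N_\beta$ counts the blocks equal to $\beta$. Under the uniform law, $N_\beta$ is binomial with parameters $L$ and $1/Q$. The density thus has mean $1$ and variance $(Q-1)/L$. By Cauchy–Schwarz,
$$
|\mathbb E\varphi(Y)-\mathbb E_\pi\varphi|\le\sqrt{(Q-1)/L}\le2\eta. \tag{A.2}
$$

Now factor $g_i=X_iY_iX_i'$ independently for $i=0,\dots,J$, and regroup:
$$
b=X_0\cdot Y_0\cdot(X_0'c_1X_1)\cdot Y_1\cdots(X_{J-1}'c_JX_J)\cdot Y_J\cdot X_J' .
$$
There are $2J+3$ factors. The outer two have law $\nu$. The factor $X_{i-1}'c_iX_i$ has law $\nu_{c_i}$, because $X'_{i-1}$ and $X_i$ are independent. The $J+1$ factors $Y_i$ satisfy (A.2). The total error is at most $2(J+1)\eta\le\kappa\eta$.

*Invariant design.* Draw $X_0,\dots,X_J$ independently from $\nu$ and write
$$
b=(g_0X_0)\,(X_0^{-1}c_1g_1X_1)\cdots(X_{J-1}^{-1}c_Jg_JX_J)\,X_J^{-1}.
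$$
There are $J+2$ factors, and the last has law $\nu$ by symmetry. In each other factor, replacing $g_iX_i$ by $X_i$ changes the expectation of $\varphi$ by at most $\eta$. This follows from (3), after conditioning on $X_{i-1}$ when $i\ge1$. After the replacement, the factor has law $\nu$ if $i=0$ and $\nu_{c_i}$ otherwise. $\blacksquare$

**Lemma 3.** *Let $\alpha\le1/8$, let $w\ge1$ be an integer, and let $\gamma\ge0$ satisfy $w(\gamma+t+\rho)\le1$. Suppose that, on the flat instance at level $\gamma$, a sound certifier evaluates only members of a fixed set $V$ with probability at least $3/4$. If some $b_0\in\mathcal T$ has $|b_0|_V\ge w$, then on that instance*
$$\Pr\{\widehat u\ge w(\gamma+t)+(w-1)\rho\}\ge\tfrac12 .$$

**Proof.** Put $\theta=\gamma+t\le1$ and $u=w\theta+(w-1)\rho$. Define
$$
f(e)=0,\qquad f(b)=(\theta+\rho)\min\{|b|_V,w\}-\rho\quad(b\ne e).
$$
Then $0\le f\le1$, $f=\theta$ on $V\setminus\{e\}$, and $f(b_0)=u$. The function $f$ satisfies (1). If one of $b$, $b'$, $b'b$ equals $e$, this follows from $f\ge0$ and $\rho\ge0$. Otherwise it follows from the subadditivity of $\min\{|\cdot|_V,w\}$.

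Build a *planted instance* with target $b_0$ from the flat instance at level $\theta$. For each $b\notin V\cup\{e\}$, give $H^\star$ and $H_0$ the constant scores $(1+d_b)/2$ and $(1-d_b)/2$, where $d_b=\theta/2-f(b)\in[-1,1]$. Leave all other scores unchanged. Since $G_e=\theta/2$, we have $\Delta_b=f(b)$ for all $b$. This is therefore an instance, and it has $\Delta_{\rm BS}=u$.

Let $E$ be the event that all evaluated transformations lie in $V$ and $\widehat u<u$. Write $\Pr_\gamma$ and $\Pr_\theta$ for probabilities on the two flat instances. With the same tasks and random seed, the runs on the planted instance and on the flat instance at level $\theta$ coincide until a transformation outside $V$ is evaluated. So $E$ has the same probability on both, and soundness gives $\Pr_\theta(E)\le\alpha/2$.

The two flat instances differ only in the law of the signs $Z_1,\dots,Z_n$. The $\chi^2$-divergence of a sign with mean $\gamma/2$ from a sign with mean $\theta/2$ is $t^2/(4-\theta^2)\le t^2/3$. By Cauchy–Schwarz,
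$$
\Pr\nolimits_\gamma(E)^2\le\Pr\nolimits_\theta(E)\,(1+t^2/3)^n\le\frac\alpha2\,e^{nt^2/3}=\frac1{16}.
$$
Hence $\Pr_\gamma(\widehat u<u)\le\Pr_\gamma(E)+1/4\le1/2$. $\blacksquare$

### A.2 Proof of Theorem 1

Choose $b_0\in\mathcal T_{J,k}$ with $B_0=B_{b_0}$, and factor it by Lemma 2. The function $b\mapsto\Delta_b$ takes values in $[G_e-1,G_e+1]$. Applying (A.1) to each realization of the factorization and taking expectations gives
$$
\Delta_{\rm BS}\le\sum_{j=1}^\kappa\mathbb E\Delta_{x_j}+(\kappa-1)\rho\le\kappa(\Gamma_{\mathcal S}+\eta)+(\kappa-1)\rho .
$$
Applying (A.1) to a word of length $K$ in $\mathcal A$ gives $\Delta_{\rm BS}\le K\Gamma_{\mathcal A}+(K-1)\rho$, as in Zhu et al. By Lemma 1, each of the two certificates fails with probability at most $\alpha/4$. $\blacksquare$

### A.3 Proof of Theorem 2

**Part (a).** Let $\mu$ attain $W$, and define $v$ by $Wv+(W-1)\rho=\Delta_{\rm BS}$. We claim that $\Gamma_{\mathcal R}\ge v$ with probability at least $1-\alpha/4$. If $v\le0$, this holds because $e\in\mathcal R$.

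If $v>0$, the set $V=\{b:\Delta_b<v\}$ contains $e$. Suppose $\mu(\mathcal M\setminus V)\le\delta$. Then $|b_0|_V\le W$, and padding with $e$ writes $b_0$ as a product of exactly $W$ members of $V$. By (A.1), $\Delta_{\rm BS}<Wv+(W-1)\rho$, a contradiction. Thus $\mu(\mathcal M\setminus V)>\delta$, and all the draws fall in $V$ with probability at most $(1-\delta)^{\log(4/\alpha)/\delta}\le\alpha/4$. This proves the claim.

Condition on any $\mathcal R$ with $\Gamma_{\mathcal R}\ge v$. The hypothesis of Lemma 1 then holds with $w=W$ and $\eta=0$. The total failure probability is at most $\alpha/2$.

**Part (b).** Fix $\gamma\ge0$ with $w(\gamma+t+\rho)\le1$. Let $q(b)$ be the probability that the certifier evaluates $b$ on the flat instance at level $\gamma$. Since $\sum_bq(b)\le1/(4\delta)$, some distribution $\mu$ satisfies $\mu\ge4\delta q$ pointwise.

Because $w\le W$, there are $V$ and $b_0\in\mathcal T$ with $\mu(\mathcal M\setminus V)\le\delta$ and $|b_0|_V\ge w$. The certifier evaluates something outside $V$ with probability at most $\sum_{b\notin V}q(b)\le1/4$. Lemma 3 applies.

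**Part (c).** Apply Lemma 3 with $V=\mathcal A$ and $w=K$. $\blacksquare$

### A.4 Proof of Theorem 3

**Upper bounds in (a) and (b).** Use the walk design for (a) and an invariant design for (b). Each has at most four columns. Since $4\kappa\delta<1$, we can choose $\eta>0$ with $\kappa(4\delta+\eta)<1$. Let $\mu$ be the average of the columns.

If $\mu(\mathcal M\setminus V)\le\delta$, each column gives $\mathcal M\setminus V$ mass at most $4\delta$. Apply Lemma 2 to the indicator of $\mathcal M\setminus V$. For each $b\in\mathcal T_{J,k}$, the expected number of factors outside $V$ is less than one. Some realization therefore has all its factors in $V$, and $|b|_V\le\kappa$.

**Reduction of the lower bounds to the group.** Each element of $\mathcal M$ has a unique expression $h_0ch_1\cdots ch_j$ with $h_i\in\mathbb G$. Call $j$ its degree and $h_0,\dots,h_j$ its coordinates. In a product, degrees add, and the last coordinate of each factor is multiplied by the first coordinate of the next.

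Fix any distribution $\mu$ on $\mathcal M$. Let $p(h)$ be the $\mu$-probability that an element has degree at most $J$ and has $h$ among its coordinates. Then $\sum_hp(h)\le J+1$. Suppose we find $g\in\Sigma^k\setminus\{e\}$, a set $O\subset\mathbb G$, and an integer $d$ such that
$$
\sum_{h\in O}p(h)\le\delta\qquad\text{and}\qquad|g|_{\mathbb G\setminus O}\ge d. \tag{A.3}
$$
Let $V$ consist of the elements that have degree greater than $J$ or have no coordinate in $O$. Then $\mu(\mathcal M\setminus V)\le\delta$.

Take $b=g(cg)^J\in\mathcal T_{J,k}$, and suppose $b=x_1\cdots x_r$ with all $x_i\in V$. The degrees of the $x_i$ sum to $J$. They therefore have $J+r$ coordinates in total, none in $O$. By uniqueness of the expression for $b$, these coordinates split into $J+1$ consecutive runs, each with product $g$. By (A.3), each run has at least $d$ terms. Hence
$$
|b|_V\ge d(J+1)-J .
$$
The right side is $J+2$ for $d=2$ and $2J+3$ for $d=3$. Since $\mu$ was arbitrary, it remains to establish (A.3) in these two cases.

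**Lower bound in (b).** Choose $g\in\Sigma^k\setminus\{e\}$ minimizing $p$. Then
$$p(g)\le\frac{J+1}{|\Sigma^k|-1}\le\delta,$$
so (A.3) holds with $O=\{g\}$ and $d=2$.

**Lower bound in (a).** For each $g\in\mathbb G$, form a set $O_g$ as follows. Include $g$. For every ordered pair $(x,y)$ with $xy=g$, include whichever of $x$ and $y$ has smaller $p$, taking $x$ in a tie. Then $g$ is not a product of one or two elements outside $O_g$.

Put $\phi=\sqrt p$ and $\check\phi(x)=\phi(x^{-1})$, so that $\|\phi\|_2^2=\|\check\phi\|_2^2\le J+1$. Since $\min\{p(x),p(y)\}\le\phi(x)\phi(y)$,
$$
\sum_{h\in O_g}p(h)\le p(g)+\sum_{z\in\mathbb G}\phi(gz)\check\phi(z).
$$
Now let $g$ be a product of $k$ independent uniform letters of $\Sigma$. For every $h$,
$$
\Pr(g=h)=\langle\Pi^k\mathbf 1_h,\mathbf 1_e\rangle\le\lambda^k ,
$$
so $\mathbb Ep(g)\le(J+1)\lambda^k$. Also,
$$
\mathbb E\sum_z\phi(gz)\check\phi(z)=\langle\Pi^k\phi,\check\phi\rangle\le(J+1)\lambda^k .
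$$
Combining these estimates gives
$$
\mathbb E\Big[\mathbf 1\{g=e\}+\sum_{h\in O_g}p(h)\Big]\le(2J+3)\lambda^k\le\delta<1 .
$$
Some $g\in\Sigma^k$ makes the bracket at most $\delta$. This $g$ differs from $e$, and (A.3) holds with $O=O_g$ and $d=3$.

**Part (c).** Put $w=\lceil K/\ell\rceil$, fix $\gamma\ge0$ with $w(\gamma+t+\rho)\le1$, and run the certifier on the flat instance at level $\gamma$. Independently draw a uniform reduced word $g$ of length $K$. Call a contiguous subword of length $\ell$ a window. Let $V_g$ be the set of elements whose reduced word shares no window with $g$.

The word $g$ has at most $K$ windows, each uniform on the $2m(2m-1)^{\ell-1}$ reduced words of length $\ell$. The evaluated words have at most $\Lambda$ windows in total. Some evaluated word thus lies outside $V_g$ with probability at most $K\Lambda(2m-1)^{-\ell}\le1/4$. Fix a $g$ for which this bound holds over the certifier's run alone.

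The reduced form of a product $xy$ of reduced words is a prefix of $x$ followed by a suffix of $y$. By induction, if $g=x_1\cdots x_r$, then $g$ is a concatenation of one contiguous, possibly empty, subword from each $x_i$. If every $x_i$ lies in $V_g$, each of these subwords is shorter than $\ell$, so $r\ge K/\ell$. Thus $|g|_{V_g}\ge w$, and Lemma 3 with $V=V_g$ and $b_0=g$ completes the proof. $\blacksquare$
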